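# From Gardner to Shannon: the design space of deep perceptron networks at large load

Claude

*Autonomous unpublished manuscript*

## Abstract

**We determine the Gardner volume of a fully connected network of sign perceptrons with width $N$, depth $L$ and $N$ outputs, constrained by $M=\alpha N$ patterns with random inputs. The limit $N\to\infty$ is taken first, and the results hold to leading order at large $\alpha$, uniformly in $L$. No replica ansatz or tree approximation is used.**

**For random outputs, the fraction of machines that fit all the data is $2^{-MN(1+o(1))}$ once $L\ge(1+o(1))\,\alpha/\log_2\alpha$. Slightly below this depth there is no solution. The storage capacity is therefore $(1+o(1))L\log_2L$.**

**More generally, let the outputs come from a stationary ergodic source independent of the inputs, and tolerate a fixed fraction $D>0$ of errors. Then the required depth is asymptotically $R(D)\,\alpha/\log_2\alpha$, where $R$ is Shannon's rate–distortion function. Beyond this depth the Gardner entropy per output spin is $-R(D)$.**

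**For typical solutions with random outputs, the squared weight overlaps of two replicas sum to at most $3\alpha$ over all layers. Thus almost every layer is liquid when $L\gg\alpha$.**

## 1 Introduction

How many deep networks are compatible with a given set of data? For one perceptron, Gardner computed the volume of the compatible weights [1], and her formula was later proved [2]. Yoshino [3] posed the same problem for a network of width $N$ and depth $L$, with all $N$ inputs and all $N$ outputs prescribed on $M=\alpha N$ patterns.

His replica theory predicts solid regions of thickness $\ln\alpha$ at the two ends, a liquid between them, and a storage capacity exponential in $L$. The calculation discards loops of interactions, which do not vanish in a fully connected network. Later work has studied diluted networks [4] and simulations [5]. To our knowledge, the volume of the original model has remained unknown.

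Related results concern mainly capacity, and mainly a single output. Upper bounds follow from counting dichotomies [6,7], and a replica calculation indicates that the parity machine attains the counting bound [8]. Threshold networks with $W$ weights can shatter of order $W\log W$ specially chosen points [9]. The logarithm of the number of functions computed by a deep threshold network is known up to a constant factor [10]. Memorization of separated data is understood up to logarithmic factors [11,12]; see [13] for ReLU networks. These results give neither the volume nor the leading constant for the model of [3].

In the present paper we solve this model to leading order at large $\alpha$. The answer is governed by the length
$$\xi=\frac{\alpha}{\log_2\alpha}.$$
For random outputs, solutions appear at depth $\xi$. Immediately beyond it their volume agrees, to leading exponential order, with its annealed value. The capacity is $L\log_2L$, rather than exponential. For structured outputs and a fixed positive error tolerance, both the threshold and the volume are given by the rate–distortion function. A link between perceptrons and this function was found earlier by the replica method, for a single non-monotonic unit [14].

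The upper bounds are counting arguments. The difficulty is to attain them. Nearly every neuron must store nearly $N\log_2\alpha$ bits, although most neurons are already needed to carry the outputs forward. At the last layer no spare neuron is left at all.

Our construction lets each neuron act as a perceptron on a small class of patterns and as a wire on all the others. This costs little, because the information stored by a perceptron depends only logarithmically on the number of patterns it sees. Controlling the margins of this one solution then gives the correct volume. The volume in turn constrains *typical* solutions, and proves the liquid bulk predicted in [3] when $L\gg\alpha$.

Section 2 defines the model. Section 3 derives the results from two propositions, and Section 4 concludes. The propositions are proved in appendices A and B.

## 2 Model

### 2.1 The network

The state of layer $l=0,\dots,L$ is a matrix $X_l\in\{\pm1\}^{M\times N}$, with $M=\lceil\alpha N\rceil$. Rows are patterns and columns are neurons. The states obey
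$$X_l=\operatorname{sgn}\big(X_{l-1}J_l^{\mathsf T}\big),\qquad \operatorname{sgn}0=+1.\tag{1}$$
There are no biases and no connections that skip a layer. A *machine* is a choice of $J_1,\dots,J_L$. Under the prior $P$, the rows of these matrices are independent and uniform on the sphere of radius $\sqrt N$. Only their directions matter in (1).

Let $Y$ be the prescribed output, and let $d(X_L,Y)$ be the fraction of entries in which $X_L$ and $Y$ differ. The normalized Gardner volumes are
$$V(D)=P\big(d(X_L,Y)\le D\big),\qquad V=V(0).$$
When $V>0$, the *Gibbs measure* is $P$ conditioned on $X_L=Y$.

We write
$$\lambda=\ln\alpha,\qquad \varepsilon=\frac{\ln\lambda}{\lambda}.$$
Throughout, $\alpha$ exceeds a sufficiently large absolute constant, and $C,c$ denote positive absolute constants. The symbol $o(1)$ and the phrase "with high probability" refer from now on to $N\to\infty$ at fixed $\alpha$ and $L$. The Euclidean norm is $|\cdot|$.

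### 2.2 Two ensembles of data

The input $X_0$ has independent uniform entries and is independent of $Y$.

1. **Random outputs.** The entries of $Y$ are independent and uniform. This is the first scenario of [3].
2. **Structured outputs.** The rows of $Y$ are independent. Each consists of $N$ consecutive symbols of a fixed stationary ergodic $\pm1$ process. Biased and Markov patterns are examples.

## 3 Theory

### 3.1 Order parameters

Hidden neurons can be permuted and their signs reversed without changing the output. We therefore define the overlap of two machines by
$$Q_l=\max_{\Pi,\Pi'}\ \frac1{N^2}\operatorname{tr}\big[(\Pi J_l\Pi')^{\mathsf T}J_l'\big],$$
where $\Pi,\Pi'$ range over signed permutation matrices. A small $Q_l$ cannot be an artifact of these symmetries.

For a single machine, let $\Delta_l$ be the quadratic Wasserstein distance between the empirical distribution of the entries of $J_l$ and the standard Gaussian.

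### 3.2 From one solution to a volume

Call an $M\times m$ sign matrix $A$ *regular* if
$$\tfrac12|z|^2\le\tfrac1m|A^{\mathsf T}z|^2\le\tfrac32|z|^2\tag{2}$$
for every $z\in\mathbb R^M$ with at most $m/\lambda^2$ nonzero entries. This is a restricted isometry property [15].

Call a machine *robust* on an input $X$ if the weight vector of each neuron can be rescaled to have norm at most $\alpha\lambda^{66}$, while its field on each of the $M$ patterns has modulus at least $1$.

**Proposition 1.** *Let $N$ be large, and let the first $\lceil N/\lambda^8\rceil$ columns of $X$ be regular.*

*(a) Fix integers $1\le\ell'\le\ell$ and a map $\psi:\{\pm1\}^{\ell'}\to\{\pm1\}^{\ell}$, and let $\alpha\ge\alpha_0(\ell)$. Cut each row of $Y$ into consecutive segments of length $\ell$. Suppose that every complete segment lies in the image of $\psi$. Then a robust machine of depth at most $(\ell'/\ell+C\varepsilon)\xi$ maps $X$ to a matrix that agrees with $Y$ outside $3N/\lambda^8$ columns.*

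*(b) If the first $\lfloor N/2\rfloor$ columns of $Y$ are regular, then a robust machine of depth at most $(1+C\varepsilon)\xi$ maps $X$ exactly to $Y$.*

**Proposition 2.** *Fix $l\ge0$, and let $X_0$ and the prior weights be random. For $m=\lceil N/\lambda^8\rceil$ and for $m=\lfloor N/2\rfloor$, the first $m$ columns of $X_l$ are regular with high probability. The lower bound required of $\alpha$ does not depend on $l$.*

We will use the Khatri–Šidák inequality [16]: under a centered Gaussian measure, a symmetric convex set and a symmetric slab are nonnegatively correlated.

**Lemma 1.** *Let $B\ge1$, $|u|\le B$, and $|u\cdot x^\mu|\ge1$ for $M$ vectors $x^\mu\in\{\pm1\}^N$. A uniformly random direction gives the same $M$ signs as $u$ with probability at least $(B\lambda)^{-N}$.*

*Proof.* Let $\mathcal K=\{g:|g|\le1,\ |g\cdot x^\mu|<1\text{ for all }\mu\}$. Under $\mathcal N(0,I/(4\lambda N))$, its probability is at least $\frac12(1-2\alpha^{-2})^M\ge e^{-N}$. Dividing by the maximal density gives
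$$\operatorname{vol}\mathcal K\ge e^{-N}\Big(\frac{2\pi}{4\lambda N}\Big)^{N/2}.$$
The set $u+\mathcal K$ lies in the required cone and in the ball of radius $2B$. That ball has volume at most $(2B)^N(2\pi e/N)^{N/2}$. The ratio is at least $(4e^{3/2}B\sqrt\lambda)^{-N}\ge(B\lambda)^{-N}$. ∎

These statements combine as follows. Let $L'\le L$ be an integer at least as large as the depth in Proposition 1. Shorter machines can be padded with layers that copy their input.

Draw the first $L-L'$ layers from the prior. By Proposition 2 and Markov's inequality, with high probability over $X_0$, they produce a valid input for Proposition 1 with prior probability at least $1/2$. Apply Lemma 1 to the remaining $NL'$ neurons. The output promised by Proposition 1 then has prior probability at least
$$\tfrac12(\alpha\lambda^{67})^{-N^2L'}\ \ge\ \tfrac12\,2^{-MN(1+67\varepsilon)L'/\xi}.\tag{3}$$

### 3.3 Random outputs

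#### 3.3.1 Entropy and capacity

**Theorem 1.** *For random outputs and $\alpha\ge\alpha_0$, the following hold with high probability.*

*(i) If $L\ge(1+C\varepsilon)\xi$, then*
$$-1-C\varepsilon\ \le\ \frac{\log_2V}{MN}\ \le\ -1+o(1).$$

*(ii) If $L<\alpha/\log_2(e\alpha)$, no machine fits the data.*

*Consequently, for large $L$, solutions exist when $\alpha\le L(\log_2L-C\ln\ln L)$ and do not exist when $\alpha\ge L(\log_2L+C\ln\ln L)$.*

*Proof.* By Proposition 2 with $l=0$, the matrix $Y$ meets the hypothesis of Proposition 1(b). Equation (3), with the smallest allowed $L'$, gives the lower bound in (i). Since $\mathbb E_YV=2^{-MN}$, Markov's inequality gives the upper bound.

A perceptron realizes at most $(eM/N)^N$ sign vectors on $M$ points of $\mathbb R^N$, by the Sauer–Shelah lemma. Hence a given input has at most
$$(eM/N)^{N^2L}\tag{4}$$
reachable outputs. Under (ii) this is $o(2^{MN})$. The last assertion follows by inverting the two conditions and using monotonicity in $M$. ∎

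The proof shows that the entropy is unchanged, to this accuracy, if all but the last $(1+C\varepsilon)\xi$ layers are frozen at random values.

Also, Proposition 1(a) with $\ell=\ell'=1$ stores *every* $Y$ at this depth, apart from a fraction $3\lambda^{-8}$ of the output neurons. In this sense worst-case and typical outputs have the same asymptotic capacity.

#### 3.3.2 The liquid bulk

**Theorem 2.** *In the setting of Theorem 1(i), draw two independent machines from the Gibbs measure. With high probability,*
$$\sum_{l=1}^LQ_l^2\le3\alpha,\qquad\sum_{l=1}^L\Delta_l^2\le C\varepsilon\alpha.$$

However deep the network is, at most $3\alpha/q^2$ layers have overlap above $q$. At most $C\xi\ln\ln\alpha/q^2$ layers have a weight distribution farther than $q$ from the Gaussian.

*Proof.* On our product of spheres, a function $F$ that is $1$-Lipschitz in the Euclidean norm satisfies [17]
$$P(F\ge\mathbb EF+t)\le e^{-(N-2)t^2/(2N)}.$$

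For fixed $J'$, the function $N(\sum_lQ_l^2)^{1/2}$ is $1$-Lipschitz in $J$. Each $NQ_l$ is a maximum of $(2^NN!)^2$ centered $1$-Lipschitz functions. The mean of our function is therefore $O(\sqrt{LN\ln N})=o(N)$, and
$$(P\otimes P)\Big(\sum_lQ_l^2>3\alpha\Big)\le e^{-(3\alpha/2-o(1))N^2}.$$
Passing to the Gibbs measure multiplies this by at most $V^{-2}$. Since $2(1+C\varepsilon)\ln2<3/2$, Theorem 1 gives the first bound.

The function $N(\sum_l\Delta_l^2)^{1/2}$ is also $1$-Lipschitz, with prior mean $o(N)$. So $\mathcal A=\{\sum_l\Delta_l^2>u\}$ has prior probability at most $e^{-(u/2-o(1))N^2}$. Moreover,
$$\mathbb E_Y\,P(\mathcal A,\ X_L=Y)=2^{-MN}P(\mathcal A).$$
By Markov's inequality and Theorem 1, the Gibbs probability of $\mathcal A$ is at most $N2^{C\varepsilon MN}P(\mathcal A)$ with high probability. Take $u=2C\varepsilon\alpha$. ∎

#### 3.3.3 The replicated volume

**Corollary 1.** *In the setting of Theorem 1(i), for every fixed real $n>0$,*
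$$\frac{\log_2\mathbb E\,V^n}{MN}=-\min(n,1)+O(\varepsilon)+o(1).$$

*Proof.* For $n\le1$, use Theorem 1 and Jensen's inequality. For $n\ge1$ we have $\mathbb EV^n\le\mathbb EV=2^{-MN}$. It remains to find, for each input, one output with $V=e^{-o(N^2)}$.

Take all columns of $Y$ equal to the first input column $x$. By Lemma 1, $\lceil\sqrt N\rceil$ specified neurons of the first layer copy $x$ with probability $e^{-o(N^2)}$.

Represent the later weights as Gaussians of variance $1/N$. For a neuron in the next layer, the sum of its weights on these copies exceeds $2\sqrt{\ln N}$ with probability $e^{-O(\sqrt N\ln N)}$. Independently, the rest of its field has modulus below $2\sqrt{\ln N}$ on all patterns, with high probability. Thus the whole layer equals $x$ with probability $e^{-o(N^2)}$. Repeat this for each remaining layer. ∎

All positive integer moments thus have the same leading exponent. The quenched entropy lies on the other side of a kink at $n=1$.

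### 3.4 Structured outputs

Let $y$ consist of $N$ consecutive symbols of the source. Define
$$R_N(D)=\frac1N\min I(y;\hat y),$$
where information is measured in bits, and the minimum is over $\hat y$ with expected fraction of errors at most $D$. We use the following standard facts [18, Ch. 9].

- Each $R_N$ is convex and nonincreasing.
- The rate–distortion function is $R=\lim_NR_N=\inf_NR_N$. It is continuous for $D>0$.
- For any $D,\delta>0$ there are integers $1\le\ell'\le\ell$ with $\ell'/\ell\le R(D)+\delta$, and a code of at most $2^{\ell'}$ words of length $\ell$ whose expected fraction of errors is less than $D$.

**Theorem 3.** *Fix a stationary ergodic source and $D,\delta>0$. There is $\alpha_0$, independent of $L$, such that for $\alpha\ge\alpha_0$ the following hold with high probability.*

*(i) If $L\ge(R(D)+\delta)\xi$, then*
$$\left|\frac{\log_2V(D)}{MN}+R(D)\right|\le\delta.$$

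*(ii) If $L\le(R(D)-\delta)\xi$, no machine has $d(X_L,Y)\le D$.*

*Proof.* Choose a code as above with rate at most $R(D)+\delta/2$. Replace each complete segment of $Y$ by its nearest codeword. The rows are independent, so with high probability the resulting error is below $D$ by a fixed positive amount. For large $\alpha$, this absorbs the fraction $3\lambda^{-8}$ lost in Proposition 1(a). Equation (3) proves the lower bound in (i).

For the converse we may assume $R(D)>\delta$. Let $\mathcal C$ be a set of at most $2^{MN(R(D)-\delta/2)}$ matrices, independent of $Y$. Let $\hat Y$ be the element nearest to $Y$. Independence of the rows and convexity give
$$\log_2|\mathcal C|\ge I(Y;\hat Y)\ge MN\,R\big(\mathbb E\,d(Y,\mathcal C)\big).$$
Hence $\mathbb E\,d(Y,\mathcal C)\ge D'$ for some $D'>D$ that depends only on the source, $D$ and $\delta$. One row changes $d(Y,\mathcal C)$ by at most $1/M$, so McDiarmid's inequality yields
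$$\Pr\big(d(Y,\mathcal C)\le D\big)\le e^{-2M(D'-D)^2}.\tag{5}$$

For (ii), let $\mathcal C$ be the set of reachable outputs and use (4).

For the upper bound in (i), let $\mathcal C$ consist of the outputs of $\lfloor2^{MN(R(D)-\delta/2)}\rfloor$ independent prior machines. For data with $V(D)\ge2^{-MN(R(D)-\delta)}$, this set comes within $D$ of $Y$ with probability tending to one. By (5), such data have vanishing probability. ∎

### 3.5 A freezing transition

Return to random outputs, and take the number of output errors as the energy:
$$Z(\beta)=\mathbb E_P\,e^{-\beta MN\,d(X_L,Y)},\qquad\beta\ge0.$$
Here $R(D)=1-h(D)$ for $D\le1/2$, where $h$ is the binary entropy in bits. For $a\in(0,\infty]$, define $D_a\in[0,1/2)$ and $\beta_a\in(0,\infty]$ by
$$1-h(D_a)=\min(a,1),\qquad\beta_a=\ln\frac{1-D_a}{D_a}.$$

**Corollary 2.** *Let $N\to\infty$, and then $\alpha\to\infty$ with $L/\xi\to a$. In probability, the minimal training error tends to $D_a$, and*
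$$\frac{\ln Z(\beta)}{MN}\longrightarrow\begin{cases}\ln\dfrac{1+e^{-\beta}}2,&\beta\le\beta_a,\\[2mm]-a\ln2-\beta D_a,&\beta>\beta_a.\end{cases}$$

*Proof.* Apply Theorem 3 on a finite grid of positive values of $D$, and then refine the grid. The limit is the maximum of $-(1-h(D))\ln2-\beta D$ over $D_a\le D\le1/2$. ∎

This is the free energy of Derrida's random energy model [19] with $2^{aMN}$ binomial energy levels.

## 4 Conclusion and outlook

### 4.1 Conclusion

At large load, the deep perceptron network has the thermodynamics of an optimal random code carrying $\log_2\alpha$ bits per weight. Once the depth is sufficient, the fraction of compatible machines depends, to leading order, only on the information content of the outputs. For random outputs and $L\gg\alpha$, almost all layers of a typical solution are liquid.

### 4.2 Outlook

Our estimates concern the leading order in $\alpha$. They do not decide whether the finer hierarchy of glass transitions proposed in [3] occurs. Theorem 2 bounds the number of ordered layers but does not locate them. Finally, Lemma 3 below is an existence argument, so we obtain no efficient learning algorithm.

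## A Proof of Proposition 1

### A.1 Strategy

We use two ways of writing a column. The first changes a few entries exactly, by a dual-certificate argument from compressed sensing [15]. The second writes almost all entries at the optimal rate, as a product of perceptron outputs. It is a version of the parity machine [8], with thresholds that depend on the pattern.

Different classes of patterns use different neurons, as in a mixture of experts [20]. A neuron's content is saved before use and restored afterwards, in the spirit of catalytic computation [21]. Many layers share one round of bookkeeping, whose cost is then negligible.

Set
$$\eta=\lambda^{-64},\qquad\rho=\eta/\alpha.$$
Throughout this appendix, $N$ is sufficiently large in terms of $\alpha$.

### A.2 Sparse edits

**Lemma 2.** *Suppose a layer contains $m$ columns forming a regular matrix $A$. Let $x'$ differ from one of the layer's columns $x$ in at most $m/(150\lambda^2)$ entries. Then one neuron computes $x'$, with weight norm at most $4$ and all fields of modulus at least $1$.*

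*Proof.* Put $k=\lfloor m/\lambda^2\rfloor$ and $v=x'-x$. The vector $v$ has at most $k/144$ nonzero entries, each equal to $\pm2$.

Split any $z\in\mathbb R^M$ into pieces $z_0,z_1,\dots$ of $k$ entries, in decreasing order of modulus. Then $\sum_{j\ge1}|z_j|\le\|z\|_1/\sqrt k$. By (2),
$$|z_0|\le\frac{2|A^{\mathsf T}z|}{\sqrt m}+\frac{3\|z\|_1}{\sqrt k}.$$
It follows that
$$v\cdot z\le\frac{\sqrt k}6|z_0|\le|A^{\mathsf T}z|+\tfrac12\|z\|_1.$$
The right side is the support function of the compact convex set $\{Au+e:|u|\le1,\ \|e\|_\infty\le\frac12\}$. So $v$ belongs to this set, and the field $2(x+Au)$ has the required properties. ∎

### A.3 Covering by products of perceptrons

**Lemma 3.** *Let $N/2\le n\le N$ and $\alpha N\lambda^{-49}\le M'\le M$. Let $K$ be an integer with*
$$\frac{(1+60\varepsilon)M'}{n\log_2\alpha}\le K\le\alpha.$$
*Suppose $\Phi^1,\dots,\Phi^{M'}\in\{\pm1\}^n$ satisfy*
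$$\Big\|\frac1{|S|}\sum_{\mu\in S}\Phi^\mu(\Phi^\mu)^{\mathsf T}-I\Big\|_F^2\le\frac n{4\lambda}\qquad\text{whenever }|S|=\lceil\eta M'\rceil.\tag{6}$$
*For $r=1,\dots,K$, let $\mathcal X_r\subset\{\pm1\}^n$ contain all the $\Phi^\mu$ and have at most $M$ elements. Let $y_1,\dots,y_G\in\{\pm1\}^{M'}$ be arbitrary, with $G\le N$.*

*Then there are thresholds $\tau_r^\mu\in[-2\lambda,2\lambda]$, signs $\sigma^\mu$, and vectors $w_{g,r}$ such that:*

1. *$|w_{g,r}|\le2$, and $|w_{g,r}\cdot x|\le\lambda$ for all $x\in\mathcal X_r$;*
2. *$|w_{g,r}\cdot\Phi^\mu+\tau_r^\mu|\ge\rho$ for all $g,r,\mu$;*
3. *for each $g$, all but $3\sqrt\eta\,M'$ patterns satisfy*
$$\sigma^\mu\prod_{r=1}^K\operatorname{sgn}(w_{g,r}\cdot\Phi^\mu+\tau_r^\mu)=y_g^\mu.$$

*Proof.* Draw $w_1,\dots,w_K$ independently from $\mathcal N(0,I/n)$, each conditioned on property 1. By the Khatri–Šidák inequality, each conditioning event has probability at least $\frac12(1-2e^{-\lambda^2/2})^M\ge e^{-n}$. Draw the thresholds independently and uniformly from $[-2\lambda,2\lambda]$.

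Let $Z_\tau(y)$ be the probability over $w$ that property 2 holds and that the vector of products of signs equals $y$. Let $\mathcal C_\tau$ be the support of $Z_\tau$. We show that $\mathcal C_\tau$ is large for some $\tau$.

*First moment.* A threshold violates property 2 with probability at most $\rho/2$. Since $K\le\alpha$,
$$\mathbb E_\tau\sum_yZ_\tau(y)\ge(1-\rho/2)^{KM'}\ge e^{-\eta M'}.\tag{7}$$

*Second moment.* For two tuples $w,w'$, the signs at $(r,\mu)$ disagree with probability
$$\pi_r^\mu=\frac{|(w_r-w_r')\cdot\Phi^\mu|}{4\lambda}\le\frac12,$$
independently over $r$ and $\mu$. The two products at $\mu$ agree with probability $\frac12[1+\prod_r(1-2\pi_r^\mu)]$. Writing $d_\mu=\sum_r|(w_r-w_r')\cdot\Phi^\mu|$, we obtain
$$\mathbb E_\tau\sum_yZ_\tau(y)^2\le2^{-M'}\,\mathbb E_{w,w'}\prod_\mu\big(1+e^{-d_\mu/(2\lambda)}\big).\tag{8}$$
Call $\mu$ *close* if $d_\mu\le\lambda^2$. If fewer than $\eta M'$ patterns are close, the product is at most $2^{\eta M'}(1+\eta)^{M'}\le e^{2\eta M'}$.

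Now fix $S$ of size $\lceil\eta M'\rceil$. For a projection $\Pi$ of rank $k\ge n/\lambda$, condition (6) gives
$$\frac1{|S|}\sum_{\mu\in S}|\Pi\Phi^\mu|^2\ge k-\sqrt{\frac{kn}{4\lambda}}\ge\frac n{2\lambda}.$$
We can therefore choose $n'=\lfloor(1-1/\lambda)n\rfloor$ patterns of $S$ greedily, each at squared distance at least $n/(2\lambda)$ from the span of its predecessors.

The Gaussian fields on these patterns have covariance determinant at least $(2\lambda)^{-n'}$. After the conditioning, their joint density for each $r$ is at most $e^n(\lambda/\pi)^{n'/2}\le\lambda^{n'}$.

Given $w'$, a close pattern has its $K$ fields in an $\ell_1$ ball of radius $\lambda^2$. This ball has volume at most $(2e\lambda^2/K)^K$. Hence all of $S$ is close with probability at most $(2e\lambda^3/K)^{n'K}$.

There are at most $2^{\varepsilon M'}$ sets $S$. Since $K\ge\alpha\lambda^{-51}$,
$$n'K\log_2\frac K{2e\lambda^3}\ge(1-2\varepsilon)(1+60\varepsilon)(1-55\varepsilon)M'\ge(1+\varepsilon)M'.$$
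So at least $\eta M'$ patterns are close with probability at most $2^{-M'}$. The product in (8) never exceeds $2^{M'}$. Thus the right side of (8) is at most $2^{1-M'}e^{2\eta M'}$.

*Covering.* By (7), (8) and the Cauchy–Schwarz inequality, some $\tau$ has $|\mathcal C_\tau|\ge e^{-5\eta M'}2^{M'}$. Fix it.

Let $f(y)$ be the Hamming distance from a uniform $y$ to $\mathcal C_\tau$. McDiarmid's lower-tail bound at $f=0$ gives $\mathbb Ef\le2\sqrt\eta\,M'$. His upper-tail bound then gives
$$\Pr\big(f>3\sqrt\eta\,M'\big)\le e^{-2\eta M'}.$$
For uniform $\sigma$, each entrywise product $\sigma y_g$ is uniform. A union bound over $g$ supplies one $\sigma$ that works for all targets. ∎

### A.4 Writing with a small workspace

Choose $b=2^s$ with $\lambda^{16}\le b<2\lambda^{16}$. Divide the neurons of each layer as follows.

- The *address* consists of the first $\lceil N/\lambda^8\rceil$ input columns. It is regular by hypothesis.
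- The number of *control columns* depends only on $\alpha$. One of them is constant.
- The rest are grouped into as many *blocks* as possible, say $G$. Each block has $b$ data cells, $8s$ key cells, an accumulator, a backup cell and eight scratch cells.

Then
$$Gb\ge(1-2\lambda^{-8})N.\tag{9}$$
Any neuron not mentioned in a step copies its previous value.

An *elementary operation* replaces one cell in every block by a Boolean function of three columns, taken from that block or from the controls. It needs two layers: compute the conjunctions in the scratch cells, and then their disjunction. The weight norms are bounded, and all fields have modulus at least $1$.

Divide the patterns into $b^3$ classes $(t,j)$, with $1\le t\le b^2$ and $1\le j\le b$. Their sizes differ by at most one. The controls include the indicator of each class and of each value of $j$.

**Lemma 4.** *Let $\mathcal I\subset\{1,\dots,b\}$, and prescribe arbitrary columns $U_{g,i}$ for $g\le G$ and $i\in\mathcal I$. A robust machine of depth at most $(|\mathcal I|/b+C\varepsilon)\xi$ puts $U_{g,i}$ in data cell $i$ of block $g$, for all such $g,i$.*

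*Proof.* The values of the keys and of the remaining controls are chosen in Steps 2 and 3. They depend only on $U$, so the machine can load them first.

*Step 1: loading.* Let $x$ be an address column and $H=\lceil200\alpha\lambda^{10}\rceil$. Any sign column $x'$ can be written as
$$x'=\sum_{a=1}^Hx_a-(H-1)x,$$
where each $x_a$ is an edit of $x$ allowed by Lemma 2. To see this, divide the entries where $x'\ne x$ into $H$ nearly equal groups.

One layer computes the $x_a$. One neuron in the next layer, with weight norm at most $2H$, combines them. Using the data cells as temporary space, two layers load at least $N/(3H)$ columns. There are at most $9sN/b$ key and control columns, so loading takes $O(sH/b)=O(\alpha/\lambda^5)$ layers.

*Step 2: masks.* In each block, read the key of a pattern as a polynomial of degree at most $7$ over $\mathbb F_b$. Index the data cells by $\mathbb F_b$. The *mask* of cell $i$ is the first bit of the polynomial's value at $i$, written as a sign. It is a product of key signs. Set every data cell to its mask, using $O(bs)$ elementary operations.

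The machine will run one *phase* for each $i\in\mathcal I$. This phase multiplies cell $i$ of block $g$ by $U_{g,i}$. For a pattern $\mu$ in class $(t,j)$, let $\Phi^\mu$ consist of the $n=G(b-1)$ data cells with index different from $j$, at the start of a given phase. We claim that some choice of keys gives (6) for every phase and class.

Choose the keys uniformly. Then the $\Phi^\mu$ are independent, and any eight entries of one $\Phi^\mu$ are independent and uniform. Define $\Gamma_{\mu\mu}=0$ and, for $\mu\ne\nu$,
$$\Gamma_{\mu\nu}=\frac{(\Phi^\mu\cdot\Phi^\nu)^2}n-1=\frac2n\sum_{a<a'}\Phi_a^\mu\Phi_{a'}^\mu\Phi_a^\nu\Phi_{a'}^\nu.$$
We have $\mathbb E\,\Gamma_{\mu\nu}^4=O(1)$. A term of $\operatorname{tr}\Gamma^4$ with four distinct indices has expectation $(2/n)^4\binom n2$. Thus $\mathbb E\operatorname{tr}\Gamma^4=O(M^3)$, and $\|\Gamma\|_{\rm op}\le n$ with high probability.

On this event, for every $S$, the left side of (6) is at most
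$$\frac{n(n+\|\Gamma\|_{\rm op})}{|S|}\le\frac{2n^2}{\eta M'}\le\frac n{4\lambda},$$
where $M'$ is the class size. There are at most $b^4$ pairs of a phase and a class. A union bound proves the claim.

*Step 3: one phase.* Set
$$K=\big\lceil(1+61\varepsilon)\xi/b^3\big\rceil.$$
By (9), this satisfies the conditions of Lemma 3 for every class. We apply that lemma to each class, with the restrictions of the $U_{g,i}$ as targets. The sets $\mathcal X_r$ are specified below.

For each phase, one control column holds the signs $\sigma^\mu$. For each phase and each $r$, another $O(\lambda)$ control columns $c_a$ give
$$\tilde\tau_r^\mu=2\lambda\sum_a2^{-a}c_a^\mu,\qquad|\tilde\tau_r^\mu-\tau_r^\mu|\le\rho/2.$$

Begin by setting every accumulator to $\sigma$. For patterns in a class $(t,j)$, save data cell $j$ in the backup and set that cell to $-1$. This takes $O(b)$ elementary operations.

Then run $K$ rounds. Round $r$ starts with $b^2$ *storing layers*. In storing layer $t$, data cell $j$ of block $g$ receives the field
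$$4\lambda\Big(x_{g,j}^\mu+\mathbf 1\{\mu\text{ is in class }(t,j)\}\Big)+w_{g,r}^{(t,j)}\cdot x_{\ne j}^\mu+\tilde\tau_r^\mu.\tag{10}$$
Here $x^\mu_{\ne j}$ lists the current data cells with index different from $j$, in all blocks. Because the controls include the class indicators and a constant, (10) is linear in the preceding layer.

For class $(t,j)$, take $\mathcal X_r$ to be the set of all vectors $x^\mu_{\ne j}$ entering this layer. These vectors depend only on the choices for classes with smaller $t$. So Lemma 3 can be applied in increasing order of $t$, without circularity.

There are two cases in (10).

- If $\mu$ is in class $(t,j)$, the first term vanishes and $x^\mu_{\ne j}=\Phi^\mu$. The neuron outputs the sign prescribed by Lemma 3. Its field has modulus at least $\rho/2$.
- Otherwise the last two terms have total modulus at most $3\lambda$. The neuron copies $x^\mu_{g,j}$, and its field has modulus at least $\lambda$.

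The weight norm in (10) is at most $10\lambda$. After multiplication by $2/\rho$ it is at most $20\alpha\lambda^{65}$, as robustness requires.

After the $b^2$ storing layers, every pattern in a class $(t,j)$ holds its new sign in cell $j$. Multiply the accumulator by this cell, and reset the cell to $-1$. All values of $t$ are handled together, so this takes $2b$ elementary operations. This ends the round.

After $K$ rounds, the accumulator of block $g$ differs from $U_{g,i}$ on at most $3\sqrt\eta\,M$ patterns. Correct all accumulators in parallel by Lemma 2, using the address. This takes $O(\alpha\lambda^{-22})$ layers. Restore the saved data cells, and multiply cell $i$ by the accumulator. This completes the phase.

*Step 4: the depth.* After the last phase, remove the masks by $O(bs)$ elementary operations. The total depth is at most
$$|\mathcal I|\Big[K(b^2+4b)+O(b)+O(\alpha\lambda^{-22})\Big]+O(\alpha\lambda^{-5})\le\Big(\frac{|\mathcal I|}b+C\varepsilon\Big)\xi.$$
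Every neuron used satisfies the robustness bound. ∎

*Proof of Proposition 1(a).* Assign $\lfloor b/\ell\rfloor$ output segments to each block, and reserve $\ell$ data cells for each segment. By Lemma 4, write a preimage under $\psi$ in the first $\ell'$ of these cells. This takes depth at most $(\ell'/\ell+C\varepsilon)\xi$.

The key cells are now free, and for $\alpha\ge\alpha_0(\ell)$ there are more than $2\ell$ of them in each block. Use them as temporary space to evaluate $\psi$ on each segment in turn. This takes $O_\ell(b)\le\varepsilon\xi$ layers.

Order the neurons of the last layer to match $Y$. By (9), the fraction of unassigned columns is at most $2\lambda^{-8}+\ell/b\le3\lambda^{-8}$. ∎

### A.5 Removing the workspace

*Proof of Proposition 1(b).* Assign the data cells to the first $Gb$ columns of $Y$. At most $2N/\lambda^8$ columns are missing. We encode each of them as a small perturbation of other columns.

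Choose an odd integer $q\in[\lambda^8/8,\lambda^8/6]$. There are at least $N/3$ data columns with index above $N/2$. So we can give each missing column $y$ its own group $y_1,\dots,y_q$ of such columns.

By averaging over random signs, there are $s_1,\dots,s_q\in\{\pm1\}$ such that $f^\mu=\sum_as_ay_a^\mu$ satisfies
$$\sum_\mu|f^\mu|\le M\sqrt q.$$
Whenever $\operatorname{sgn}f^\mu\ne y^\mu$, reverse $(|f^\mu|+1)/2$ of the terms that have the sign of $f^\mu$, chosen uniformly and independently for different $\mu$. The new sum equals $y^\mu$.

There are more than $q/2$ eligible terms, so a given entry is reversed with probability at most $2|f^\mu|/q$. By Hoeffding's inequality, some choice changes at most $3M/\sqrt q\le9M/\lambda^4$ entries in each of the $q$ columns.

Let $U$ consist of the data columns after these changes, and write $U$ by Lemma 4. In one more layer, overwrite all the non-data neurons with the signed majorities of their groups. These are exactly the missing columns of $Y$. Their weight norms are $\sqrt q$, and their fields are odd integers.

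The first $\lfloor N/2\rfloor$ columns of $Y$ were not changed, and they are regular. Use them in Lemma 2 to undo the changes in all other columns in parallel. Each layer repairs at least $N/(400\lambda^2)$ entries per column, so $O(\alpha/\lambda^2)=O(\varepsilon\xi)$ layers suffice.

The machine is robust, has depth at most $(1+C\varepsilon)\xi$, and outputs $Y$. ∎

## B Proof of Proposition 2

Fix one of the two values of $m$, and put $k=\lfloor m/\lambda^2\rfloor$. Let $\|\cdot\|_{(k)}$ be the largest operator norm of a $k\times k$ principal submatrix. Set $G_l=X_lX_l^{\mathsf T}/N$. We prove by induction that $\|G_l-I\|_{(k)}\le1/2$ with high probability, together with the same bound for the Gram matrix of the first $m$ columns. The latter bound is (2).

We may take the weights to be Gaussian. Given $X_l$, the columns of $X_{l+1}$ are then independent copies of $\operatorname{sgn}g$, with $g\sim\mathcal N(0,G_l)$. Their covariance is $\Sigma=\frac2\pi\arcsin G_l$, taken entrywise.

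Since $|\frac2\pi\arcsin x|\le|x|$, Hoeffding's inequality shows inductively that all off-diagonal entries of $G_l$ have modulus at most $(l+1)N^{-0.4}$, with high probability. Hence $\Sigma-I-\frac2\pi(G_l-I)$ has entries $O_l(N^{-1.2})$ and operator norm $o(1)$. The induction hypothesis gives
$$\|\Sigma-I\|_{(k)}\le\frac1\pi+o(1).\tag{11}$$

Let $z$ be a unit vector supported on $k$ patterns. On this support, write $g=g'+g''$ with independent terms, where $g''\sim\mathcal N(0,I/2)$ and $g'$ has covariance at most $I$. Given $g'$, the signs are independent. The conditional mean of $z\cdot\operatorname{sgn}g$ is $\sum_\mu z_\mu\operatorname{erf}(g'_\mu)$, a centered function of $g'$ with Lipschitz constant at most $2/\sqrt\pi$.

Hoeffding's lemma and Gaussian concentration now show that $z\cdot\operatorname{sgn}g$ is sub-Gaussian with an absolute constant. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of each support. The empirical covariance of $m'\in\{m,N\}$ columns differs from $\Sigma$ by more than $1/10$ in $\|\cdot\|_{(k)}$ with probability at most
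$$2\binom Mk9^ke^{-cm'}\le2e^{Cm/\lambda-cm}.$$
This tends to zero once $\alpha$ exceeds an absolute constant.

Since $1/\pi+1/10<1/2$, equation (11) completes the induction step. For $l=0$, the same net argument applies with $\Sigma=I$. ∎
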